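# Worst-Case Approximation Ratios of Continuation for Gaussian RBF Models with Negative Weights and Equal Widths

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuation method for a Gaussian radial basis function (RBF) model follows the minimizer of a heavily smoothed model back to a local minimizer of the original one. This paper asks how shallow that minimum can be. We consider models with $n$ negative weights and a common width whose continuation curve is nondegenerate. On the line, the worst-case ratio between the global minimum and the value returned is shown to be exactly $2^{n-2}$ for $n\ge 3$. In the plane, it is at least of order $2.03^n$. In every dimension, it is at most $e^{C(n-1)}$ with an absolute constant $C$. If either the common sign or the common width is given up, no bound in terms of $n$ exists.

**Keywords:** global optimization; radial basis function; Gaussian transform; continuation method; approximation ratio

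## 1 Introduction

Convolution with a Gaussian has long been used to remove local minima from an objective function [8, 9]. Pulkkinen, Mäkelä and Karmitsa [10] applied this idea to the *Gaussian RBF model*

$$m(\mathbf x)=\sum_{i=1}^n w_i\exp\Big(-\frac{\|\mathbf x-\mathbf p_i\|^2}{\gamma_i^2}\Big)$$

with distinct centers $P=\{\mathbf p_1,\dots,\mathbf p_n\}\subset\mathbb R^d$. Its *Gaussian transform* is

$$h(\mathbf x,\sigma)=\sum_{i=1}^n w_i\Big(\frac{\gamma_i^2}{\sigma^2+\gamma_i^2}\Big)^{d/2}\exp\Big(-\frac{\|\mathbf x-\mathbf p_i\|^2}{\sigma^2+\gamma_i^2}\Big).$$

They showed that if $\sum_i w_i\gamma_i^d<0$, then $h(\cdot,\sigma)$ is strictly convex in any given ball containing $P$ once $\sigma$ is large. Their method traces the resulting minimizer down to $\sigma=0$. Related methods are used to find modes of Gaussian mixtures [11, 13].

The experiments in [10] record how often the global minimizer is missed, and by what distance. They leave aside how much is lost in the *value*. We ask whether this loss is bounded in terms of $n$ alone, and what the worst case is.

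For negative weights, a common width and a nondegenerate curve, we prove that the endpoint $x_0$ in dimension one satisfies

$$|m(x_0)|\ge 2^{1-n}\sum_i|w_i|\qquad\text{and, for } n\ge3,\qquad |m(x_0)|\ge 2^{2-n}\,|\min m|.$$

Both constants are optimal. Under the same assumptions, the base 2 fails in the plane, but an exponential bound holds with a base independent of the dimension.

The closest earlier result is due to Mobahi and Fisher [7]. They bound the endpoint value for a general objective by integrating the heat equation along the curve, and their bound involves a complexity measure of the objective. We start from the same identity. Hazan et al. [5] prove convergence to the global minimum, assuming that the minimizers at successive scales are close and lie in regions of strong convexity. Jo [6] studies nondegeneracy at small scales and illustrates how competing branches can exchange global optimality. We know of no earlier bound for this method that depends only on the number of centers.

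Section 2 expresses the conditions along the curve as moment inequalities. Sections 3 and 4 contain the upper bounds on the line and in higher dimensions. Section 5 gives the examples, and Section 6 lists open questions. Two computational lemmata are proved in Appendix A.

## 2 The Continuation Curve

The following definition is the standing hypothesis (9) of [10], with the initial smoothing parameter taken arbitrarily large.

**Definition 2.1.** *A model with $\sum_i w_i\gamma_i^d<0$ is* regular *if there is a bounded continuous curve $\mathbf x_\sigma$, $\sigma\ge0$, along which $\nabla_{\mathbf x}h=\mathbf 0$ and $\nabla^2_{\mathbf x}h$ is positive definite. If $m(\mathbf x_0)<0$, its* approximation ratio *is $R(m)=\min m/m(\mathbf x_0)$.*

Except in Theorem 5.3, we work under the following assumption.

**Assumption 2.1.** *We have $n\ge2$, and $\gamma_i=\gamma$ and $c_i:=-w_i>0$ for all $i$.*

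Let $R_d(n)$ be the supremum of $R(m)$ over regular models in $\mathbb R^d$ with $n$ centers that satisfy this assumption. Put

$$W=\sum_i c_i,\qquad G(\mathbf z)=e^{-\|\mathbf z\|^2/2},\qquad F(\mathbf x,s)=\sum_i c_i\,G\Big(\frac{\mathbf p_i-\mathbf x}{s}\Big).$$

For $2s^2=\sigma^2+\gamma^2$, the function $h(\cdot,\sigma)$ is a negative multiple of $F(\cdot,s)$. In particular $m=-F(\cdot,s_0)$, where $s_0=\gamma/\sqrt2$. We parametrize the curve as $\mathbf x(s)$, $s\ge s_0$, and write $f(s)=F(\mathbf x(s),s)$. Thus

$$R(m)=\frac{\max F(\cdot,s_0)}{f(s_0)}\le\frac{W}{f(s_0)}.$$

At a point $(\mathbf x,s)$, let $\mathbf z$ be the random vector that equals $\mathbf z_i=(\mathbf p_i-\mathbf x)/s$ with probability $q_i=c_iG(\mathbf z_i)/F(\mathbf x,s)$. Then $s\nabla F=F\,\mathbb E\mathbf z$ and $s^2\nabla^2F=F\,(\mathbb E\mathbf z\mathbf z^T-\mathbf I)$. Along the curve, therefore,

$$\mathbb E\mathbf z=\mathbf 0,\qquad \Sigma:=\mathbb E\mathbf z\mathbf z^T\prec\mathbf I. \tag{1}$$

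This form of the stability condition is familiar from deterministic annealing [12].

**Remark 2.1.** All stationary points of $F(\cdot,s)$ lie in the convex hull of $P$, where $\nabla^2F\prec0$ if $s>\operatorname{diam}P$. For such $s$ there is exactly one stationary point. By the implicit function theorem, the curve is smooth and unique. Applying that theorem on a compact range of $s$ also shows that regularity survives small changes of the $c_i$ and the addition of centers with small positive $c_i$. The endpoint varies continuously under these changes.

**Lemma 2.1.** *For a regular model, let $v(s)=\mathbb E\|\mathbf z\|^2$ along the curve. Then $0<v<d$, and $f\to W$ and $v\to0$ as $s\to\infty$. Moreover,*

$$sf'=vf,\qquad sv'\ge\operatorname{Var}\|\mathbf z\|^2-2v. \tag{2}$$

*Proof.* The bounds on $v$ follow from $n\ge2$ and (1). The limits hold because the curve is bounded.

Let $\mathbf b=\mathbf x'(s)$. Then $s\mathbf z_i'=-\mathbf z_i-\mathbf b$, so $s(\log G(\mathbf z_i))'=\|\mathbf z_i\|^2+\mathbf b^T\mathbf z_i$. Hence $sf'=vf$ and

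$$sq_i'=q_i\big(\|\mathbf z_i\|^2+\mathbf b^T\mathbf z_i-v\big).$$

Differentiating $\mathbb E\mathbf z=\mathbf 0$ gives $\mathbb E[\|\mathbf z\|^2\mathbf z]=(\mathbf I-\Sigma)\mathbf b$. Consequently

$$sv'=\operatorname{Var}\|\mathbf z\|^2+\mathbf b^T(\mathbf I-\Sigma)\mathbf b-2v,$$

and the middle term is nonnegative by (1). □

## 3 The Univariate Case

In this section $d=1$. We prolong the curve to $s=0$, where it reaches one of the centers, and estimate the weight of that center.

### 3.1 The Terminal Center

The prolongation rests on the classical fact that Gaussian smoothing on the line creates no extrema [1, 2]. We prove the version that we need.

**Lemma 3.1.** *Fix $P\subset\mathbb R$. For almost all $(c_1,\dots,c_n)\in(0,\infty)^n$, the curve exists and satisfies (1) for all $s>0$. In that case there is an index $o$ such that $x(s)\to p_o$ and $f(s)$ decreases to $c_o$ as $s\downarrow0$.*

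*Proof.* The function $U(x,t)=t^{-1/2}F(x,\sqrt t)$ satisfies $U_t=\frac12U_{xx}$. Since $n\ge2$, the gradient of $U_x$ with respect to the weights never vanishes. By the parametric transversality theorem [3], zero is a regular value of $(x,t)\mapsto U_x$ for almost all weights. For these weights, $U_x$, $U_{xx}$ and $U_{xxx}=2U_{xt}$ have no common zero.

Suppose that the branch coming from large $t$ has maximal interval $(t_1,\infty)$ with $t_1>0$, and let $(x_1,t_1)$ be a limit point of it. If $U_{xx}(x_1,t_1)\neq0$, the implicit function theorem extends the branch. Otherwise the zeros of $U_x$ near this point form a graph

$$t=t_1-(x-x_1)^2+o\big((x-x_1)^2\big),$$

which has no nearby points with $t>t_1$. Both cases are contradictory.

Since $v<1$, some $|z_i|$ is less than 1 at every scale. By continuity, for small $s$ this holds for one fixed index $o$, and all other $|z_i|$ tend to infinity. Then $\mathbb Ez=0$ forces $z_o\to0$, so $f\to c_o$. Monotonicity follows from (2). □

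### 3.2 The Weight of the Terminal Center

We shall grow an interval from $p_o$ to the whole line. It would suffice if each new center at most doubled the enclosed weight, but this is false. With centers $-1,0,1$ and weights $1.1,\,1,\,1.1$, the curve stays at $0$, although both neighbors are heavier. We therefore use a weight that is discounted when the centers are spread across the interval.

For an interval $I=(a,b)$ and points $p\le p'$ in $I$, define

$$\delta_I(p,p')=\max\Big\{\frac{p'-p}{p'-a},\frac{p'-p}{b-p}\Big\},\qquad \eta(u)=\min\Big\{\frac{0.9\,u^2}{1+(1-u)^2},\frac16\Big\}.$$

The endpoints may be infinite, and a fraction with an infinite denominator is zero. The function $\eta$ is nondecreasing on $[0,1]$.

**Definition 3.1.** *A function $\Psi:I\to[0,1]$ is* admissible *on $I$ if*

$$\Psi(p)+\Psi(p')\le2-\eta(\delta_I(p,p'))\quad\text{for all } p\le p' \text{ in } I.$$

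*The* effective weight *$S(I)$ is the supremum of $\sum_{p_i\in I}c_i\Psi(p_i)$ over admissible $\Psi$.*

The effective weight is at most the enclosed weight, and $S(\mathbb R)=W$.

**Lemma 3.2.** *Let $\xi\in I=(a,b)$ and $\lambda>0$ satisfy $\lambda\min\{\xi-a,b-\xi\}^2\ge0.9$. Then $\Psi(p)=1-\min\{\lambda(p-\xi)^2,\frac16\}$ is admissible on $I$.*

*Proof.* Let $\delta=\delta_I(p,p')$. By symmetry, we may assume that $\delta=(p'-p)/(p'-a)>0$. Then

$$\delta(\xi-a)=(1-\delta)(p'-\xi)-(p-\xi).$$

The Cauchy–Schwarz inequality gives

$$\lambda(p-\xi)^2+\lambda(p'-\xi)^2\ge \frac{0.9\,\delta^2}{1+(1-\delta)^2}.$$

The claim follows because $\min\{\cdot,\frac16\}$ is subadditive on $[0,\infty)$. □

The next lemma compares the functions

$$\varphi(y)=y\,e^{(1-y^2)/2},\qquad \chi(y)=1-\min\{\tfrac23(y-1)^2,\tfrac13\}.$$

Note that $\varphi$ is odd and $|\varphi|\le\varphi(1)=1$.

**Lemma 3.3.** *Let $0\le\varepsilon\le\frac5{11}$, $N=1+\varepsilon+\varepsilon^2$ and $y\ge-1$. If $u=\varepsilon(1+y)/N$ is at most 1, then*

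$$\varphi(y)(1-u)e^{Nu}\le(1+\eta(u))\chi(y).$$

*Proof.* Given in Appendix A. □

We can now show that the effective weight at most doubles per center.

**Lemma 3.4.** *Suppose that the conclusions of Lemma 3.1 hold. Let $I=(a,b)\neq\mathbb R$ contain $p_o$ and have its endpoints in $P\cup\{\pm\infty\}$. Then there is an open interval $I'\supset I$, with endpoints in the same set, that contains $k\in\{1,2\}$ more centers and satisfies $S(I')\le2^kS(I)$.*

*Proof.* Put $\alpha=(x(s)-a)/s$, $\beta=(b-x(s))/s$ and $M=\max\{\alpha,\beta\}\in(0,\infty]$. The continuous function

$$s\mapsto\min\big\{M-\tfrac{11}5,\ \min\{\alpha,\beta\}-1-1/M\big\}$$

is positive for small $s$ and negative for large $s$. Fix a zero $s$ of it. Up to reflection, one of the following two cases occurs. We write $c_a,c_b$ for the weights at finite endpoints.

*Case 1: $\alpha,\beta\in[\frac{16}{11},\frac{11}5]$.* Let $I'$ absorb both $a$ and $b$. The function $(z^2-1)G(z)$ is unimodal on $[1,\infty)$ and exceeds $0.34$ at both $\frac{16}{11}$ and $\frac{11}{5}$. Hence it exceeds $\frac13$ at $\alpha$ and $\beta$.

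By (1), $\sum_i c_i(1-z_i^2)G(z_i)\ge0$, and the centers outside $I$ contribute negatively. Thus $c_a+c_b\le3\sum_{p_i\in I}c_i(1-z_i^2)_+$, which yields

$$S(I')\le\sum_{p_i\in I'}c_i\le4\sum_{p_i\in I}c_i\big(1-\tfrac34\min\{z_i^2,1\}\big)\le4S(I).$$

The last step uses Lemma 3.2 with $\xi=x(s)$ and $\lambda=3/(4s^2)$.

*Case 2: $\varepsilon:=1/\alpha\in[0,\frac5{11}]$ and $\beta=1+\varepsilon$.* Let $I'$ absorb $b$ only. By (1),

$$\sum_i c_i(\varepsilon-z_i)(1+\varepsilon z_i)G(z_i)=\varepsilon(1-v)f(s)\ge0.$$

All terms with $p_i\notin I$ are nonpositive. The term at $b$ equals $-c_bNG(1+\varepsilon)$, with $N$ as in Lemma 3.3. For $p_i\in I$, put

$$y_i=\varepsilon-z_i,\qquad u_i=\frac{b-p_i}{b-a}=\frac{\varepsilon(1+y_i)}N.$$

Then $1+\varepsilon z_i=N(1-u_i)$ and $G(z_i)/G(1+\varepsilon)=e^{(1-y_i^2)/2}e^{Nu_i}$. Lemma 3.3 now gives

$$c_b\le\sum_{p_i\in I}c_i\,\varphi(y_i)(1-u_i)e^{Nu_i}\le\sum_{p_i\in I}c_i(1+\eta(u_i))\chi(y_i). \tag{3}$$

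Let $\Psi$ be admissible on $I'$. Since $\delta_{I'}(p_i,b)\ge u_i$ and $\Psi(b)\le1$, we have

$$\Psi(p_i)+(1+\eta(u_i))\Psi(b)\le2.$$

Multiply this by $\chi(y_i)$, add $(1-\chi(y_i))\Psi(p_i)\le1-\chi(y_i)$, and sum with weights $c_i$. By (3),

$$\sum_{p_i\in I'}c_i\Psi(p_i)\le2\sum_{p_i\in I}c_i\,\frac{1+\chi(y_i)}2 .$$

As a function of $p_i$, the last fraction has the form in Lemma 3.2, with $\lambda=1/(3s^2)$ and $\xi=x(s)+(\varepsilon-1)s$. Here $b-\xi=2s$ and $\xi-a=(\alpha+1/\alpha-1)s\ge\frac{91}{55}s$. Since $\frac13(\frac{91}{55})^2>0.9$, this function is admissible on $I$. Hence $S(I')\le2S(I)$. □

**Theorem 3.1.** *Every regular model on the line that satisfies Assumption 2.1 has $f(s_0)\ge2^{1-n}W$.*

*Proof.* By Remark 2.1, it is enough to consider the dense set of weights in Lemma 3.1. Start from the largest open interval whose only center is $p_o$. Its effective weight is at most $c_o$. Repeated use of Lemma 3.4 reaches $\mathbb R$ after absorbing $n-1$ centers, so

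$$W=S(\mathbb R)\le2^{n-1}c_o\le2^{n-1}f(s_0).\qquad\square$$

### 3.3 The Approximation Ratio

Theorem 3.1 gives $R(m)\le2^{n-1}$. The following lemma saves the remaining factor of two.

**Lemma 3.5.** *For a regular model on the line, let $F^*=\max F(\cdot,s_0)$. If $F^*>W/2$, then $f(s_0)\ge F^*/2$.*

*Proof.* Given in Appendix A. □

**Theorem 3.2.** *For $n\ge3$, we have $R_1(n)\le2^{n-2}$.*

*Proof.* If $F^*\le W/2$, apply Theorem 3.1. Otherwise Lemma 3.5 gives $R(m)\le2\le2^{n-2}$. □

## 4 Bounds in Higher Dimensions

### 4.1 Fixed Dimension

Define

$$\psi(r)=\Big(\frac{r^2}d-1\Big)e^{-r^2/2},\qquad K_d=\frac d2\,e^{1+d/2}.$$

The function $\psi$ has minimum $\psi(0)=-1$ and maximum $\psi(\sqrt{d+2})=1/K_d$, and it vanishes at infinity.

**Theorem 4.1.** *For $d\ge2$, every regular model that satisfies Assumption 2.1 has $W\le(1+K_d)^nf(s_0)$.*

*Proof.* Let $s_i$ be the least $s\ge s_0$ with $\|\mathbf z_i\|^2\le d+2$. Since $v<d$, at least one center has $s_i=s_0$. The total weight of such centers is at most $e^{1+d/2}f(s_0)\le K_df(s_0)$.

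Suppose that $s_j>s_0$. At scale $s_j$, the trace of (1) gives $\sum_i c_i\psi(\|\mathbf z_i\|)<0$. The $j$th term is $c_j/K_d$, and only centers with $s_i<s_j$ can give negative terms. Hence $c_j\le K_d\sum_{s_i<s_j}c_i$. Adding the centers in the order of the $s_j$ proves the claim. □

### 4.2 A Bound Independent of the Dimension

By (2), $\log(W/f(s_0))=\int_{s_0}^\infty v\,ds/s$. We charge this integral to groups of centers that merge as the scale grows. Telescoping counts of this kind are standard for hierarchies of nets (see e.g. [4]). The next lemma supplies the groups.

**Lemma 4.1.** *Let $\mathbf z$ be a finitely supported random vector satisfying (1), with $v=\mathbb E\|\mathbf z\|^2>0$ and $\operatorname{Var}\|\mathbf z\|^2\le4v$. Then there are $r>0$ and $k\ge2$ points of its support, with mutual distances in $[r,7r]$, such that*

$$v\le8r^2,\qquad r^2\le140(k-1).$$

*Proof.* Suppose first that $v\ge32$, and put $r=\sqrt{v/8}\ge2$. By Chebyshev's inequality, the shell $v/2\le\|\mathbf z\|^2\le3v/2$ has probability at least $\frac12$. Choose a maximal set of support points in the shell with mutual distances at least $r$, and let $k$ be its size. Its diameter is at most $\sqrt{6v}\le7r$.

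Each chosen point $\mathbf y$ has norm at least $2r$, so $\mathbf z^T\mathbf y/\|\mathbf y\|\ge r$ on the ball of radius $r$ around it. By (1), this ball has probability at most $r^{-2}$. These balls cover the support in the shell, whence $k\ge r^2/2\ge2$. In particular, $r^2\le4(k-1)$.

Now suppose that $v<32$. Let $\mathbf z'$ be an independent copy of $\mathbf z$, and put $D=\|\mathbf z-\mathbf z'\|^2$. Then $\mathbb ED=2v$ and

$$\mathbb ED^2=4v^2+2\operatorname{Var}\|\mathbf z\|^2+4\operatorname{tr}\Sigma^2\le4v^2+12v\le140v.$$

The event $D>140$ thus contributes at most $v$ to $\mathbb ED$. Hence some pair of support points has $v\le D\le140$. Take this pair and $r=\sqrt D$. □

**Theorem 4.2.** *There is an absolute constant $C$ such that, in every dimension, each regular model that satisfies Assumption 2.1 has $W\le e^{C(n-1)}f(s_0)$. In particular, $R_d(n)\le e^{C(n-1)}$.*

*Proof.* All integrals are taken over $s\ge s_0$ with respect to $ds/s$. Integrating the inequality in (2) and using $v(\infty)=0$ gives $\int\operatorname{Var}\|\mathbf z\|^2\le2\int v<\infty$. Let $T$ be the set of scales at which $\operatorname{Var}\|\mathbf z\|^2\le4v$. Its complement carries at most half of $\int v$, so $\int v\le2\int_Tv$.

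Let $\nu(\ell)$ be the least number of parts in a partition of $P$ into sets of diameter at most $\ell$. Put $M_j=\nu(2^j)-\nu(2^{j+4})\ge0$. Since $\nu$ decreases from $n$ to 1,

$$\sum_{j\in\mathbb Z}M_j=4(n-1).$$

For $s\in T$, take $r$ and $k$ from Lemma 4.1, and choose $j$ with $2^j<rs\le2^{j+1}$. The $k$ corresponding centers lie in different parts of an optimal partition for $\ell=2^j$. The union of these parts has diameter at most $7rs+2^{j+1}\le2^{j+4}$. Merging them shows that $M_j\ge k-1$. Therefore

$$v\le32\cdot4^js^{-2}\qquad\text{and}\qquad4^js^{-2}\le140M_j .$$

For fixed $j$, the integral of $4^js^{-2}$ over the scales satisfying the second inequality is at most $70M_j$. Summing over $j$ gives

$$\log\frac W{f(s_0)}\le2\int_Tv\le2\cdot32\cdot70\cdot4\,(n-1).\qquad\square$$

## 5 Worst-Case Examples

We first show that the bounds of Section 3 cannot be improved. In the example, each center is slightly lighter than all the preceding ones together.

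**Theorem 5.1.** *The constant $2^{1-n}$ in Theorem 3.1 is optimal, and $R_1(n)=2^{n-2}$ for all $n\ge3$.*

*Proof.* Fix $\theta\in(0,1)$. Let $p_1=0$ and $c_1=1$. For $2\le j\le n$, let

$$p_j=L^j,\qquad c_j=\theta\sum_{i<j}c_i=\theta(1+\theta)^{j-2}.$$

On the line $x=s$, the derivative $F_x$ is a positive multiple of $B(s)=\sum_i c_i\varphi(p_i/s-1)$.

Let $j\ge2$ be the first index with $p_j/s\ge L^{-1/2}$, if there is one. As $L\to\infty$, uniformly in $s$, the earlier terms of $B(s)$ are $-c_i+o(1)$ and the later ones are $o(1)$. The $j$th term is at most $c_j$. Hence $B(s)\le-(1-\theta)+o(1)$, and this also holds when there is no such $j$.

Fix $L$ large, and perturb the weights slightly so that Lemma 3.1 applies. Since $|\varphi|\le1$, we still have $B(s)<0$ for all $s>0$. The curve lies in $0\le x<s$ for large $s$ and cannot cross $x=s$, so it ends at $p_1$. As $s_0\to0$, we get $W/f(s_0)\to W/c_1$ and $\liminf R(m)\ge c_n/c_1$. These numbers are arbitrarily close to $(1+\theta)^{n-1}$ and $\theta(1+\theta)^{n-2}$. Let $\theta\to1$ and apply Theorem 3.2. □

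In higher dimensions, nested simplices give faster growth.

**Theorem 5.2.** *Let $d\ge2$ and $k=\lfloor(n-1)/(d+1)\rfloor\ge1$. Then*

$$R_d(n)\ge\frac{K_d}{d+1}(1+K_d)^{k-1}.$$

*Moreover, $\liminf_{n\to\infty}R_d(n)^{1/n}$ is at least $(1+e^2)^{1/3}>2.03$ for $d\ge2$, and at least $(1+2e^3)^{1/5}>2.10$ for $d\ge4$.*

*Proof.* Fix $\theta\in(0,1)$ and place weight $C_0=1$ at the origin. For $j=1,\dots,k$, take a regular simplex centered at the origin with circumradius $L^j$. Divide the weight $C_j=\theta K_d\sum_{i<j}C_i$ equally among its $d+1$ vertices. By symmetry, $\nabla F(\mathbf 0,s)=\mathbf 0$ and

$$s^2\nabla^2F(\mathbf 0,s)=\Big(-1+\sum_{j=1}^kC_j\psi(L^j/s)\Big)\mathbf I.$$

Split the sum as in the previous proof, using $\psi(0)=-1$, $\psi\le1/K_d$ and $\psi(\infty)=0$. The coefficient of $\mathbf I$ is then at most $-(1-\theta)+o(1)$, uniformly in $s$. For large $L$, the model is therefore regular for every $s_0$, with $\mathbf x(s)\equiv\mathbf 0$.

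As $s_0\to0$, we have $f(s_0)\to1$, while $\max F(\cdot,s_0)\ge C_k/(d+1)$. Any remaining centers can be added with small weights by Remark 2.1. Letting $\theta\to1$ proves the inequality.

Finally, embedding the centers in a space of higher dimension preserves regularity and the ratio. The last assertion thus follows from $K_2=e^2$ and $K_4=2e^3$. □

Neither the sign condition nor the width condition in Assumption 2.1 can be dropped.

**Theorem 5.3.** *On the line, $R(m)$ is unbounded over regular models with two negative weights and unequal widths. It is also unbounded over regular models with three weights of mixed signs and equal widths.*

*Proof.* Fix $A>1$ and consider

$$m_1(x)=-e^{-x^2}-Ae^{-(x-1)^2/\epsilon^2},$$

$$m_2(x)=-e^{-x^2/\gamma^2}-Ae^{-(x-1)^2/\gamma^2}+Ae^{-(x-1-\epsilon)^2/\gamma^2}.$$

Put $2s^2=\sigma^2+\gamma^2$, with $\gamma=1$ for $m_1$, and let $\xi=x/s\in[-\frac12,\frac12]$. In both cases $h$ is a negative multiple of $G(\xi)+E(\xi,s)$, where $G(\xi)$ comes from the first term.

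The remainder $E$ is $O(\epsilon)$ in $C^2[-\frac12,\frac12]$, uniformly in $s$. For $m_1$, it has a prefactor $\epsilon$, we have $|x-1|\ge\frac12$ when $\sigma\le1$, and the two smoothed widths are comparable when $\sigma\ge1$. For $m_2$, use the mean value theorem and the boundedness of $\lambda G^{(l)}(\xi-\lambda)$ for $\lambda>0$ and $l\le3$.

For small $\epsilon$, the function $G+E$ is thus uniformly strictly concave on this interval, with an interior maximizer depending continuously on $s$. Since $E_\xi(0,s)=O(1/s)$ as $s\to\infty$, the corresponding curve $x(s)$ is bounded. Both models are therefore regular, with endpoint value $-1+O(\epsilon)$. On the other hand, $m_1(1)<-A$, and $m_2(1)\to-A$ as $\gamma\to0$. □

## 6 Conclusions and Future Research

For regular models with negative weights and a common width, the worst-case ratio of continuation is exponential in the number of centers, uniformly in the dimension. On the line it is exactly $2^{n-2}$ for $n\ge3$. By comparison, the center of largest weight is always within a factor $n$ of the global minimum. One additional local search from that center therefore protects an implementation against the exponential loss.

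Several questions remain open. We have not determined the exponential growth rate of $R_d(n)$ for any $d\ge2$, and the constant in Theorem 4.2 has not been optimized. Our results also concern only the exact nondegenerate curve. It would be useful to know whether they extend to a predictor-corrector method that jumps to another branch at a fold.

## A Proofs of Lemmata 3.3 and 3.5

Both proofs use the following estimates.

**Lemma A.1.** *Let $y\ge0$ and $t=y-1$. Then:*

(a) *$1-\varphi(y)\ge t^2$ if $y\le1$;*

(b) *$\varphi(y)\le\chi(y)$;*

(c) *$\frac12\min\{t^2,1\}\le1-\varphi(y)\le\frac65\min\{t^2,1\}$.*

*Proof.* For $r=1-y\in[0,1]$, we have $\varphi(y)=(1-r)e^{r-r^2/2}\le(1-r)(1+r)$. This proves (a). For $y\le1$, it also proves (b) and the lower bound in (c).

Next, with $g(y)=(1+y)e^{(1-y^2)/2}$,

$$1-\varphi(1+t)=t^2\int_0^1\lambda\,g(1+\lambda t)\,d\lambda .$$

On $[0,\infty)$, the function $g$ has a maximum smaller than $2.21$ at $(\sqrt5-1)/2$ and decreases thereafter. Together with $\varphi(y)\ge0$, this gives the upper bound in (c).

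For $t>0$, it also shows that $(1-\varphi(1+t))/t^2$ decreases, while $1-\varphi(1+t)$ increases. The remaining claims thus follow from $\varphi(1+1/\sqrt2)<0.66$ and $\varphi(2)<0.45$. □

**Proof of Lemma 3.3.** We may assume that $y>0$. Since $1\le N\le\frac{201}{121}$,

$$(1-u)e^{Nu}\le\frac{e^{N-1}}N\le\frac{121}{201}e^{80/121}<1.1661<\frac76 .$$

If $\eta(u)=\frac16$, the claim follows from Lemma A.1(b).

Otherwise $u<\frac12$, and the inequality $\log(1+\eta)\ge2\eta/(2+\eta)$ yields

$$\log(1+\eta(u))\ge\frac{0.45u^2}{1-u+0.725u^2}\ge0.45u^2\Big(1+u-\frac{u^2}2\Big).$$

The second step holds because

$$(1+u-\tfrac12u^2)(1-u+0.725u^2)=1-0.775u^2+1.225u^3-0.3625u^4\le1.$$

Using $\log(1-u)\le-u-u^2/2-u^3/3-u^4/4$, we obtain

$$X:=\log\frac{(1-u)e^{Nu}}{1+\eta(u)}\le(N-1)u-u^2(0.95+0.78u).$$

Put $\theta=\varepsilon/N\le\frac{55}{201}<0.275$ and $Y=1+y$, so that $u=\theta Y$. We have

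$$N-1=\theta\big(1+\theta N(2+2\varepsilon+\varepsilon^2)\big)\le\theta(1+5.2\,\theta).$$

Therefore

$$X\le\theta^2Y\big[1-0.95Y+\theta(5.2-0.78Y^2)\big].$$

If $y\ge1$, the bracket is at most $-0.9+0.275\cdot2.08<0$, and Lemma A.1(b) again suffices.

If $y=1-r$ with $0<r<1$, the bracket increases with $\theta$. Substituting $\theta=0.275$ bounds it by $1.81r-0.32$. Moreover, $(2-r)(1.81r-0.32)\le4.4r^2$, because $6.21r^2-3.94r+0.64$ has negative discriminant. Thus $X\le0.275^2\cdot4.4\,r^2\le r^2/3$. By Lemma A.1(a),

$$\varphi(y)\le1-r^2\le\big(1-\tfrac23r^2\big)\big(1-\tfrac13r^2\big)\le\chi(y)e^{-X},$$

which is the claim. □

**Proof of Lemma 3.5.** Let $x^*$ maximize $F(\cdot,s_0)$. By scaling and reflection, assume that $W=1$, $s_0=1$ and $x(1)\le x^*$. Write $\zeta_i=p_i-x^*$, and let $\mathbb E^*$ denote expectation with probabilities $c_iG(\zeta_i)/F^*$. Since $x^*$ is a maximizer, $\mathbb E^*\zeta=0$ and $\mathbb E^*\zeta^2\le1$.

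Jensen's inequality gives $F(x,1)\ge F^*G(x-x^*)$ for all $x$. This proves the lemma if $x^*-x(1)\le1$. Otherwise there is a scale $\rho>1$ with $x(\rho)=x^*-\rho$. Throughout the proof, $z_i$ refers to this scale, so that $z_i=1+t_i$ with $t_i=\zeta_i/\rho$.

*Step 1: the case $\rho\le2$.* By (1),

$$2f(\rho)\ge\sum_i c_i(1+z_i)^2G(z_i).$$

We have $G(z_i)\ge e^{-1/2-t_i}G(\zeta_i)$. Also $(1+t/2)^2e^{-t}\ge1-t^2/2$ for all $t$. This is trivial for $|t|>2$, and otherwise follows from $e^{-t/2}\ge1-t/2$. Hence

$$f(\rho)\ge2e^{-1/2}F^*\,\mathbb E^*\Big(1-\frac{t^2}2\Big)\ge1.2\Big(1-\frac1{2\rho^2}\Big)F^*.$$

By (2) and $v<1$, we have $f(1)\ge f(\rho)/\rho$. The function $1.2(1-\frac1{2\rho^2})-\frac\rho2$ is concave and is positive at $\rho=1$ and $\rho=2$. This settles the case $\rho\le2$.

From now on $\rho\ge2$, and the same estimates give

$$f(1)\ge F^*/\rho\ge1/(2\rho). \tag{4}$$

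*Step 2: the weight concentrates near two points.* Define

$$H(z)=1+\varphi(z)-2G(\rho(z-1)),\qquad\omega(z)=\min\{\,||z|-1|,\,1\},$$

and let $\kappa=2e^{-3\rho^2/2}<0.005$. We claim that $H\ge\omega^2/2-\kappa$.

- For $z\ge0$, Lemma A.1(c) gives $H\ge2(1-e^{-2\omega^2})-\frac65\omega^2\ge(2-2e^{-2}-\frac65)\omega^2\ge\omega^2/2$.
- For $z\le-\frac34$, it gives $H\ge\omega^2/2-2G(7\rho/4)\ge\omega^2/2-\kappa$.
- For $-\frac34\le z\le0$, we have $\omega=1+z\in[\frac14,1]$. There $e^{-(2-\omega)^2}\le e^{2\omega-3}\le\omega/2$, the second inequality by convexity and the values at the endpoints. Lemma A.1(a) gives $H\ge\omega^2-2e^{-2(2-\omega)^2}\ge\omega^2/2$.

Stationarity at scale $\rho$ means that $\sum_i c_i\varphi(z_i)=0$. Thus $\sum_i c_iH(z_i)=1-2F^*<0$, and the claim implies

$$\sum_i c_i\,\omega(z_i)^2\le2\kappa,\qquad F^*\le\frac{1+\kappa}2<0.51. \tag{5}$$

Let $Q=\{x^*,x^*-2\rho\}$ and $D(p)=\min\{\operatorname{dist}(p,Q),2\}$. Then $D(p_i)\le\rho\,\omega(z_i)$, so

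$$\sum_i c_iD(p_i)^2\le4\rho^2e^{-3\rho^2/2}\le0.08/\rho . \tag{6}$$

*Step 3: the endpoint is close to $Q$.* Let $q_i$ be the probabilities at $(x(1),1)$. By (4), $q_i\le2\rho c_i$. Hence (6) and the Cauchy–Schwarz inequality give $\sum_i q_iD(p_i)\le0.4$.

Put $\Delta=D(x(1))$. The points of $Q$ are at least 4 apart, so there is a point $\xi$ with $D(\xi)=2$ and $|\xi-x(1)|=2-\Delta$. Since $D$ is 1-Lipschitz, (1) gives

$$1.6\le\sum_i q_i|p_i-\xi|\le\sqrt{1+(2-\Delta)^2}.$$

It follows that $\Delta\le0.76$.

*Step 4: the value at the endpoint.* Split the line at the midpoint of $Q$, and let $J$ index the centers in the half containing $x(1)$. By $\sum_i c_i\varphi(z_i)=0$, Lemma A.1(c) and (5), the total weights of the two halves differ by at most $\frac65\cdot2\kappa<0.012$. Thus $0.49\le\sum_{i\in J}c_i\le0.51$.

The function $G$ is $0.61$-Lipschitz and $G(0.76)>0.74$. Hence $G(p_i-x(1))\ge0.74-0.61D(p_i)$ for $i\in J$, the right side being negative when $D(p_i)=2$. By (6) and the Cauchy–Schwarz inequality,

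$$f(1)\ge0.74\cdot0.49-0.61\sqrt{0.51\cdot0.04}>0.27 .$$

By (5), this exceeds $F^*/2$. □
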